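\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\var}{\mathsf{var}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\hyp}{\mathsf{hyp}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\stw}{\mathsf{stw}}
\newcommand{\fan}{\mathsf{fan}}
\newcommand{\om}{\mathsf{om}}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\ow}{\mathsf{ow}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\CNF}{\mathsf{CNF}}

\begin{document}

\title{On the Hereditary Hypergraph Classes\\ Whose CNFs Have Quasipolynomial OBDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which hereditary restrictions on the hypergraph of a CNF formula guarantee OBDDs of quasipolynomial size. First, consider any class of hypergraphs closed under edge deletion, with no bound on arity or degree. We prove that its CNFs have quasipolynomial OBDD size if and only if they have quasipolynomial \emph{subterm width}, if and only if a new parameter, the \emph{fan width}, is polylogarithmic on the class. At this scale, the few subterms condition of Bova and Slivovsky is therefore necessary as well as sufficient, and a good variable ordering can be chosen from the hypergraph alone. Second, we give an approximation algorithm for a related induced matching width. It follows that, on classes that are also closed under vertex duplication, quasipolynomial OBDD size implies quasipolynomial \emph{time} compilation.
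\end{abstract}

\section{Introduction}

\noindent\textit{Motivation.} Which structural properties of a formula in conjunctive normal form (CNF) ensure that it has a small ordered binary decision diagram (OBDD)? Bova and Slivovsky~\cite{BS} posed this as a classification problem. They isolated a sufficient condition, the \emph{few subterms} property: under some variable ordering, the assignments to any prefix leave only polynomially many syntactically different formulas. The condition explains why variable convex CNFs and CNFs of bounded treewidth have small OBDDs. Its \emph{constructive} version, which also asks that the ordering be efficiently computable, yields efficient compilation.

This leaves two general questions. Can a structural restriction guarantee small OBDDs for any reason other than few subterms? And if it guarantees small OBDDs, can they be found? Later work treats particular classes, or formulas with short clauses.
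\begin{itemize}
\item Among particular classes, beta acyclic CNFs require OBDDs of exponential size, as shown by Capelli~\cite{C17}. CNFs of bounded incidence clique-width have small representations in the more general language of structured deterministic DNNFs~\cite{BCMS}.
\item Among general results, Amarilli, Capelli, Monet, and Senellart~\cite{ACMS} show that pathwidth determines the OBDD width of monotone CNFs of bounded arity and degree. Razgon~\cite{R21} removes the degree bound for monotone $2$-CNFs, whose OBDD size he determines up to a quasipolynomial gap by an induced matching width. Both results apply to individual formulas, but neither covers long clauses or mixed polarities.
\end{itemize}

\noindent\textit{Contribution.} We answer the first question, at the quasipolynomial scale, for all hereditary classes of hypergraphs. The hypergraph of a CNF has the variable sets of the clauses as its edges; as usual, several clauses may share an edge. A class of hypergraphs is \emph{hereditary} if it is closed under edge deletion.

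\medskip\noindent\textbf{Result 1.} The CNFs with hypergraphs in a hereditary class have quasipolynomial OBDD size if and only if they have quasipolynomial subterm width, if and only if the class has polylogarithmic \emph{fan width}. In that case the variable ordering need only depend on the hypergraph (Theorem~\ref{th:class}).

\medskip In the language of~\cite{BS}, this covers every class of incidence graphs that is closed under induced subgraphs and under duplication of clause vertices. Our bounds also settle two cases left open there: clause convex CNFs have polynomial OBDDs (Example~\ref{ex:convex}), while CNFs of bounded clique-width do not even have quasipolynomial ones (Example~\ref{ex:cw}).

The main difficulty is an exchange of quantifiers. If the fan width of a hypergraph is large, it is easy to find, for each ordering, a formula that is hard for that ordering. We need one formula that is hard for all orderings. Conjoining the individual formulas does not work, since their clauses subsume and contradict each other. We instead superimpose a small number of random formulas, each of which is switched on by its own random assignment. A long clause has enough variables to recognize this assignment. A short clause does not, so we first replace the short clauses by a forest that crosses every cut that they cross many times.

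\medskip\noindent Our second result concerns the search for an ordering. It is based on the \emph{open width}, a one-sided induced matching width that bounds the fan width from above.

\medskip\noindent\textbf{Result 2.} Given a hypergraph with $N$ vertices and edges and of open width at most $k$, where $k\geq 1$, an ordering of open width $O(k\log N)$ can be computed in time $N^{O(k\log N)}$ (Theorem~\ref{th:approx}). Consequently, a single algorithm compiles in quasipolynomial time every hereditary class that is closed under vertex duplication and has quasipolynomial OBDD size (Corollary~\ref{cor:time}).

\medskip For such classes, constructivity is automatic at the quasipolynomial scale. Open width is a relative of the linear MIM-width of the incidence graph~\cite{BV13,STV}, of Razgon's parameter~\cite{R21}, and of the valid-antichain width of Cooper and Castro~\cite{CC26}. Fan width can be much smaller than open width (Example~\ref{ex:gap}).

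\medskip\noindent\textit{Organization.} Section~\ref{sect:prel} fixes notation and lists the known results that we use. Section~\ref{sect:upper} introduces the two widths and bounds the number of subterms. Section~\ref{sect:lower} proves the lower bound and Result~1, and Section~\ref{sect:time} proves Result~2. Section~\ref{sect:concl} discusses what remains open.

\section{Preliminaries}\label{sect:prel}

Logarithms are to base $2$, and $[q]=\{1,\dots,q\}$. A function of $n$ is \emph{polylogarithmic} if it is $O((\log n)^a)$ for some constant $a$, and \emph{quasipolynomial} if its logarithm is polylogarithmic.

A \emph{clause} $c$ is a set of literals on distinct variables, and a \emph{CNF} $F$ is a finite set of clauses. We write $\var(c)$ and $\var(F)$ for their variables, and $\size(F)=\sum_{c\in F}|c|$. For $\alpha\colon A\to\{0,1\}$, the \emph{subterm} $F[\alpha]$ is obtained by discarding the clauses satisfied by $\alpha$ and removing the literals on $A$ from the others. We let $\st(F,A)=\{F[\alpha]\mid \alpha\colon A\to\{0,1\}\}$. A \emph{prefix} of an ordering $\sigma$ is the set of elements of an initial segment, possibly empty. Following~\cite{BS}, $\stw(F,\sigma)$ is the maximum of $|\st(F,A)|$ over the prefixes $A$ of $\sigma$, and the \emph{subterm width} of $F$ is the minimum of $\stw(F,\sigma)$ over all $\sigma$.

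A \emph{$\sigma$-OBDD} is a deterministic branching program that tests variables in increasing order of $\sigma$ along every path. Its size is its number of nodes. The \emph{OBDD size} of $F$ is the least size of a $\sigma$-OBDD computing $F$, over all $\sigma$. Bounds for a class of CNFs are always in terms of $\size(F)$.

A \emph{hypergraph} $H=(X,E)$ consists of a nonempty finite set $E$ of nonempty finite sets, the \emph{edges}, and their union $X$. We put $\|H\|=|X|+|E|$. The hypergraph of $F$ is $\hyp(F)=(\var(F),\{\var(c)\mid c\in F\})$; here we disregard the trivial CNFs that are empty or contain the empty clause. A CNF is \emph{over} $H$ if $\var(c)\in E$ for each of its clauses $c$. A class $\mathcal{H}$ of hypergraphs is \emph{hereditary} if it is closed under deleting edges, together with the vertices that become isolated. We let $\CNF(\mathcal{H})=\{F\mid \hyp(F)\in\mathcal{H}\}$. If $\mathcal{H}$ is hereditary, then every nonempty CNF over a member of $\mathcal{H}$ is in $\CNF(\mathcal{H})$.

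\begin{theorem}[Bova and Slivovsky~\cite{BS}]\label{th:bs}
Given $F$ and $\sigma$, a $\sigma$-OBDD for $F$ can be computed in time polynomial in $\size(F)$ and $\stw(F,\sigma)$.
\end{theorem}

\begin{theorem}[Chekuri and Chuzhoy~{\cite[Theorem~1.1]{CC15}}]\label{th:cc}
Every graph of treewidth $w$ has a subgraph of maximum degree at most $3$ and treewidth $\Omega(w/\mathrm{polylog}\,w)$.
\end{theorem}

An \emph{elimination forest} of a graph is obtained by choosing a root in each connected component, deleting it, and placing below it an elimination forest of the rest of that component. We write $V_u$ for the set consisting of $u$ and the vertices below $u$. Each $V_u$ induces a connected subgraph, and of two adjacent vertices one is below the other. The \emph{depth} is the largest number of vertices on a root-to-leaf path. We use four standard facts.
\begin{enumerate}
\item[(F1)] A graph with $n$ vertices and treewidth $w$ has an elimination forest of depth at most $(w+1)(1+\log n)$~\cite{BGHK}.
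\item[(F2)] In every vertex ordering of a graph of treewidth $w$, some prefix contains at least $w$ vertices that have a neighbor outside the prefix~\cite{K92}.
\item[(F3)] A graph with $n$ vertices and at most $bn$ edges has an independent set of size at least $n/(2b+1)$.
\item[(F4)] A random variable with values in $[0,1]$ and mean at least $\varepsilon$ is at least $\varepsilon/2$ with probability at least $\varepsilon/2$.
\end{enumerate}

\section{Quasipolynomial Size Compilability}\label{sect:upper}

In this section, we define fan width and open width (Definition~\ref{def:widths}), and show that each of them bounds the subterm width of all CNFs over a hypergraph (Lemma~\ref{lemma:upper}).

\begin{definition}[Fan Width and Open Width]\label{def:widths}
Let $H=(X,E)$ be a hypergraph and let $A\subseteq X$.
\begin{itemize}
\item An \emph{open matching} at $A$ is a family of pairs $(a_i,e_i)\in A\times E$ such that $e_i\not\subseteq A$, and $a_i\in e_j$ if and only if $i=j$.
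\item A \emph{fan} at $A$ is a family of triples $(a_i,e_i,Y_i)$ such that the pairs $(a_i,e_i)$ form an open matching at $A$, and the sets $Y_i\subseteq e_i\setminus A$ are nonempty and pairwise distinct. The $a_i$ are its \emph{entries} and the $Y_i$ its \emph{exits}.
\end{itemize}
Let $\om(A)$ and $\fan(A)$ be the largest sizes of an open matching and of a fan at $A$. The \emph{open width} and the \emph{fan width} of an ordering of $X$ are the maxima of $\om(A)$ and $\fan(A)$ over its prefixes $A$. Their minima over all orderings are the open width $\ow(H)$ and the fan width $\fw(H)$ of $H$.
\end{definition}

Exits are sets because $t$ unread variables can distinguish exponentially many clauses by their polarities. The proof of the next lemma starts from the usual way of counting neighborhoods by induced matchings~\cite{BV13,STV,R21}.

\begin{lemma}\label{lemma:upper}
Let $F$ be a CNF over $H=(X,E)$, let $A\subseteq X$, and let $m=\min\{\om(A),\ \fan(A)^2+2\,\fan(A)\}$. Then $|\st(F,A)|\leq 2(|F|+1)^m$.
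\end{lemma}
\begin{proof}
For a clause $c$, let $c^{\mathrm{in}}$ be its set of literals on $A$, and let $c^{\mathrm{out}}=c\setminus c^{\mathrm{in}}$. Fix $\alpha\colon A\to\{0,1\}$. For each nonempty clause of $F[\alpha]$, choose one $c\in F$ that is not satisfied by $\alpha$ and has this clause as $c^{\mathrm{out}}$. Let $\Lambda$ be the union of the sets $c^{\mathrm{in}}$ over the chosen clauses, and let $C$ be an inclusion minimal set of chosen clauses with the same union.

All literals in $\Lambda$ are false under $\alpha$. Hence the nonempty clauses of $F[\alpha]$ are exactly the nonempty $c^{\mathrm{out}}$ with $c\in F$ and $c^{\mathrm{in}}\subseteq\Lambda$. So $F[\alpha]$ is determined by $C$ and by whether it contains the empty clause, and it suffices to show $|C|\leq m$.

By minimality, for each $c\in C$ some literal of $c^{\mathrm{in}}$ is in no other member of $C$. As $\Lambda$ contains no complementary literals, its variable $a_c$ occurs in no other member of $C$. Thus the pairs $(a_c,\var(c))$ form an open matching, and $|C|\leq\om(A)$.

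Take a largest $C'\subseteq C$ whose pairs extend to a fan, fix such a fan, and let $t=|C'|\leq\fan(A)$. If $c\in C\setminus C'$, then every nonempty subset of $\var(c^{\mathrm{out}})$ is among the $t$ exits. So there are at most $t$ possibilities for the set $\var(c^{\mathrm{out}})$, and each admits at most $t+1$ choices of polarities. The clauses $c^{\mathrm{out}}$ are distinct, which gives $|C|\leq t+t(t+1)$.
\end{proof}

\begin{example}[Clause Convex]\label{ex:convex}
Suppose that the clauses of $F$ are numbered so that each variable occurs in an interval of clauses. Order the variables by the left ends of their intervals. Let $A$ be a nonempty prefix, and let $j$ be the left end for its last variable. A clause with a variable outside $A$ has number $i\geq j$, so it contains $x\in A$ exactly when the right end for $x$ is at least $i$. The variable sets of these clauses thus meet $A$ in a chain, and $\om(A)\leq1$. The numbering can be found in polynomial time~\cite{BL76}. By Lemma~\ref{lemma:upper} and Theorem~\ref{th:bs}, clause convex CNFs compile into OBDDs in polynomial time.
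\end{example}

\begin{example}[The Two Widths Differ]\label{ex:gap}
For even $n$ and $i,j\in[n]$, take the edges
\[
e_{j,i}=\{a_{j,i},y_j\}\cup\{a_{j',i'}\mid j'<j,\ i'\in[n]\},\qquad g_j=\{y_j\}\cup\{a_{j',i'}\mid j',i'\in[n]\}.
\]
List the $a_{j,i}$ lexicographically, followed by the $y_j$. If two edges not contained in a prefix meet it in incomparable sets, then they are of the form $e_{j,i}$ and $e_{j,i'}$, and $y_j$ is their only vertex outside the prefix. So the fan width is at most $1$. On the other hand, any ordering has a prefix containing exactly $n/2$ of the $y_j$. If it misses some $a_{j,i}$, then these $y_j$ form an open matching with the edges $g_j$. Otherwise, for any missing $y_j$, the pairs $(a_{j,i},e_{j,i})$ form one. So the open width is at least $n/2$.
\end{example}

\section{Quasipolynomial Size Incompilability}\label{sect:lower}

In this section, we prove that every hypergraph of large fan width carries a CNF that is hard under all orderings. We state this in contrapositive form.

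\begin{theorem}\label{th:lower}
There is a constant $\gamma$ with the following property. Let $H$ be a hypergraph, let $N=\|H\|$, and let $k\geq\max\{\gamma,\log N\}$ be an integer. If every CNF over $H$ with at most $N^{\gamma\log k}$ clauses has OBDD size at most $2^k$, then $\fw(H)\leq k^\gamma$.
\end{theorem}

We first describe a certificate for large OBDD size (Section~\ref{sect:probes}). We then build the formula, treating short edges (Section~\ref{sect:short}) and long edges (Section~\ref{sect:long}) separately. Finally, we turn a small OBDD for it into an ordering of small fan width (Section~\ref{sect:order}), and derive the classification (Section~\ref{sect:class}).

Until the end of Section~\ref{sect:order}, we fix $H=(X,E)$, $N$, and $k$ satisfying the hypothesis of Theorem~\ref{th:lower}. The constants hidden in $O(\cdot)$ are absolute and do not depend on $\gamma$. We assume that $k$ exceeds a suitable absolute constant, and we apply the hypothesis only to CNFs with $N^{O(\log k)}$ clauses. Both are justified by choosing $\gamma$ large at the end. We put
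\[
q=k+1,\qquad s=16k^3,\qquad \ell=ks,\qquad \mu=(2\ell+7)q.
\]

\subsection{Probes}\label{sect:probes}

We identify an assignment of $X$ with the set $S$ of variables that it makes true. For $P\subseteq e\in E$, let $\cl(e,P)$ be the clause on the variables $e$ that is negative on $P$ and positive on $e\setminus P$. Thus $S$ falsifies $\cl(e,P)$ if and only if $S\cap e=P$.

\begin{definition}[Probe]
Let $F$ be a CNF over $H$ and let $A\subseteq X$. A \emph{probe} for $F$ at $A$ consists of a \emph{background} $\Omega\subseteq X$, vertices $a_1,\dots,a_q\in A$, and sets $Y_1,\dots,Y_q\subseteq X\setminus A$, such that for all $Z\subseteq[q]$ and $i\in[q]$ the \emph{test}
\[
S(Z,i)=\Omega\cup\{a_j\mid j\in Z\}\cup Y_i
\]
falsifies $F$ if and only if $i\in Z$.
\end{definition}

\begin{lemma}\label{lemma:probe}
If $F$ has a $\sigma$-OBDD of size at most $2^k$, where $\sigma$ is an ordering of $X$, then there is no probe for $F$ at any prefix of $\sigma$.
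\end{lemma}
\begin{proof}
Suppose there is a probe at the prefix $A$. The restriction of $S(Z,i)$ to $A$ depends only on $Z$, and its restriction to $X\setminus A$ depends only on $i$. Two different sets $Z$ are distinguished by any $i$ in their symmetric difference, so the corresponding assignments of $A$ lead to different nodes. This gives $2^q>2^k$ nodes.
\end{proof}

\subsection{Short Edges}\label{sect:short}

Call an edge \emph{short} if it has at most $\ell$ vertices. Let $G$ be the graph on $X$ in which two vertices are adjacent if they lie in a common short edge. For each edge $uv$ of $G$, fix such a short edge $e_{uv}$. For a subgraph $\Gamma$ of $G$, let
\[
F_\Gamma=\{\cl(e_{uv},\{u,v\})\mid uv\text{ is an edge of }\Gamma\}.
\]
A matching is \emph{across} $A$ if each of its edges has exactly one end in $A$. The next lemma adapts the matching arguments of~\cite{R14,BS,ACMS}.

\begin{lemma}\label{lemma:matching}
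Let $\Gamma\subseteq G$ be a forest or have maximum degree at most $3$. If $\Gamma$ has a matching of size $\mu$ across $A$, then $F_\Gamma$ has a probe at $A$ with empty background and with $|Y_i|=1$ for all $i$.
\end{lemma}
\begin{proof}
Let the matching consist of the edges $a_ib_i$ with $a_i\in A$. Say that distinct indices $i$ and $j$ conflict if $\Gamma$ has an edge between $\{a_i,b_i\}$ and $\{a_j,b_j\}$, or $a_j\in e_{a_ib_i}$, or $a_i\in e_{a_jb_j}$. There are at most $(3+\ell)\mu$ conflicts. By (F3) some $q$ indices, say $1,\dots,q$, are free of conflicts. Put $Y_i=\{b_i\}$ and $\Omega=\emptyset$.

The test $S(Z,i)$ can falsify the clause of $uv$ only if it contains $u$ and $v$. This forces $uv=a_ib_i$ and $i\in Z$. Conversely, if $i\in Z$, then $S(Z,i)\cap e_{a_ib_i}=\{a_i,b_i\}$, and the clause of $a_ib_i$ is falsified.
\end{proof}

\begin{lemma}\label{lemma:depth}
The graph $G$ has an elimination forest of depth $\Delta\leq k^{O(1)}$.
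\end{lemma}
\begin{proof}
Let $\Gamma\subseteq G$ have maximum degree at most $3$. By hypothesis, $F_\Gamma$ has a $\sigma$-OBDD of size at most $2^k$ for some ordering $\sigma$ of $X$. If $\Gamma$ had treewidth at least $3\mu$, then (F2) and the degree bound would give a matching of size $\mu$ across a prefix of $\sigma$, contrary to Lemmas~\ref{lemma:probe} and~\ref{lemma:matching}. By Theorem~\ref{th:cc}, the treewidth of $G$ is therefore at most $k^{O(1)}$. Now apply (F1) and $\log N\leq k$.
\end{proof}

Fix this elimination forest, with its sets $V_u$. Whenever $w$ is directly below $u$, choose one edge of $G$ from $u$ to $V_w$. Let $T$ be the graph on $X$ formed by the chosen edges. By induction from the leaves, $T$ induces a tree on every $V_u$; in particular, $T$ is a forest. For $A\subseteq X$, partition $X$ into
\[
L(A)=\{u\mid V_u\subseteq A\},\qquad R(A)=\{u\mid V_u\cap A=\emptyset\},\qquad D(A)=X\setminus(L(A)\cup R(A)).
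\]
Put $d=\Delta\mu$.

\begin{lemma}\label{lemma:separator}
No edge of $G$ joins $L(A)$ to $R(A)$. If $T$ has no matching of size $\mu$ across $A$, then $|D(A)|\leq d$.
\end{lemma}
\begin{proof}
If $u$ and $v$ are adjacent, then $V_u$ and $V_v$ intersect, which gives the first statement. Consider the vertices $u\in D(A)$ with no vertex of $D(A)$ below them. Their sets $V_u$ are disjoint, and each contains an edge of $T$ across $A$. So there are fewer than $\mu$ of them. Every other vertex of $D(A)$ is above one of them.
\end{proof}

\subsection{Long Edges}\label{sect:long}

We now add clauses to $F_T$ so that every fan of a suitable normal form yields a probe. Put
\[
K=3\bigl(d+(2s+1)k^{18}\bigr)^2,\qquad r=\lceil\log(K+1)\rceil.
\]
Then $K\leq k^{O(1)}$ and $r=O(\log k)$, so we may assume $r+2\leq k/8$.

Root each tree of $T$ arbitrarily, and give each root a new dummy vertex as its parent. From now on, \emph{parent} and \emph{child} refer to this rooting of $T$, and never to the elimination forest.

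\begin{definition}[Regular Fan]
A triple $(a,e,Y)$ is \emph{rich} if at least $s$ vertices of $e$ have their parent outside $\{a\}\cup Y$. A fan is \emph{regular} if it consists of exactly $k^7$ rich triples, all its exits have the same size, this size is at most $r$, and the set of all vertices in its entries and exits is independent in $T$.
\end{definition}

A \emph{mode} $M$ is the outcome of the following experiment.
\begin{enumerate}
\item Choose $t\in[r]$ uniformly.
\item Independently give each vertex, including the dummies, a type. It is a \emph{host}, a \emph{candidate}, or a \emph{trigger} with probability $1/k$ each, and \emph{plain} otherwise. The \emph{background} $\Omega$ of $M$ is the set of candidates in $X$ whose parent is a host.
\item For each trigger $a\in X$ and each set $Y\subseteq X$ of $t$ plain vertices, independently declare the pair $(a,Y)$ \emph{active} with probability $1/(2q^2)$.
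\end{enumerate}
The CNF of the mode is
\[
F_M=\bigl\{\cl\bigl(e,(\Omega\cap e)\cup\{a\}\cup Y\bigr)\bigm| e\in E,\ |\Omega\cap e|\geq4k,\ (a,Y)\text{ active},\ \{a\}\cup Y\subseteq e\bigr\}.
\]
We say that $M$ \emph{serves} a fan at $A$ if $\Omega$, together with the entries and exits of some $q$ of its triples, is a probe for $F_T\cup F_M$ at $A$. This depends only on $M$ and the triples, not on $A$.

\begin{lemma}\label{lemma:mode}
Each regular fan is served by a random mode with probability at least $k^{-5}$.
\end{lemma}
\begin{proof}
With probability $1/r$, the number $t$ equals the size of the exits; assume this. For a triple $(a_i,e_i,Y_i)$ of the fan, let $P_i=\{a_i\}\cup Y_i$, and let $P_i'$ be the set of parents of vertices in $P_i$. These two sets are disjoint, because $P_i$ is independent in $T$. Call the triple \emph{good} if
\begin{enumerate}
\item[(a)] $a_i$ is a trigger, the vertices of $Y_i$ are plain, and no vertex of $P'_i$ is a candidate; and
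\item[(b)] $|\Omega\cap e_i|\geq4k$.
\end{enumerate}
Condition (a) has probability at least $\frac1k\bigl(1-\frac{4r+1}{k}\bigr)\geq\frac1{2k}$. By richness, there is a set $W\subseteq e_i\setminus(P_i\cup P_i')$ of exactly $s/2$ vertices whose parents are outside $P_i$. Conditioning on (a) does not affect the type of a vertex $w\in W$, and at most prevents its parent from being a candidate. Hence $w\in\Omega$ with conditional probability at least $k^{-2}$. By (F4), with conditional probability at least $1/(2k^2)$ we have $|\Omega\cap W|\geq s/(4k^2)=4k$. So each triple is good with probability at least $1/(4k^3)$.

By (F4) again, with probability at least $1/(8k^3)$ there are at least $k^4/8\geq4q^3$ good triples. Fix such types and $4q^3$ good triples, and reveal which of their pairs $(a_i,Y_i)$ are active. The expected number is $2q$, so by Chebyshev's inequality at least $q$ are active with probability at least $1/2$. Number $q$ of these $1,\dots,q$. The entries of a fan are distinct, and so are its exits, so the pairs $(a_j,Y_i)$ with distinct $i,j\in[q]$ have not been revealed. With probability at least $1/2$ they are all inactive. Altogether, these events have probability at least $1/(32rk^3)\geq k^{-5}$.

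We check that they yield a probe. Let $S=S(Z,i)$. The set $\Omega$ is independent in $T$, since the parent of each of its members is a host. The set $S\setminus\Omega$ is independent by regularity. By (a), a vertex of $S\setminus\Omega$ is not a host and its parent is not a candidate, so it has no neighbor in $\Omega$. Thus $S$ is independent in $T$ and satisfies $F_T$.

Suppose that $S$ falsifies a clause of $F_M$ with active pair $(a,Y)$. Then $\{a\}\cup Y\subseteq S$. The plain vertices of $S$ are the $t$ vertices of $Y_i$, and its triggers are the $a_j$ with $j\in Z$. So $(a,Y)=(a_j,Y_i)$ for some $j\in Z$, and since this pair is active, $i=j\in Z$. Conversely, if $i\in Z$, then $S\cap e_i=(\Omega\cap e_i)\cup\{a_i\}\cup Y_i$, because $e_i$ contains no other entry. By (b), $S$ falsifies a clause of $F_M$.
\end{proof}

Independent modes have very different backgrounds, so their CNFs can be conjoined without disturbing each other's probes.

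\begin{lemma}\label{lemma:formula}
There is an ordering $\sigma$ of $X$ such that, for every prefix $A$ of $\sigma$, we have $|D(A)|\leq d$ and there is no regular fan at $A$.
\end{lemma}
\begin{proof}
Sample $k^{15}$ modes independently. We claim that with positive probability:
\begin{enumerate}
\item[(i)] every regular fan, at any subset of $X$, is served by one of the modes;
\item[(ii)] for any two of the modes, with backgrounds $\Omega$ and $\Omega'$, every edge $e$ with $|\Omega'\cap e|\geq4k$ satisfies $|(\Omega'\cap e)\setminus\Omega|\geq2k$.
\end{enumerate}
There are at most $N^{(r+2)k^7}\leq2^{k^9}$ regular fans. By Lemma~\ref{lemma:mode}, each is unserved with probability at most $\exp(-k^{10})$. For (ii), fix $\Omega'$, $e$, and $4k$ vertices of $\Omega'\cap e$. The probability that at least $2k$ of them are candidates in the other mode is at most $2^{4k}k^{-2k}$, and there are at most $k^{30}2^k$ choices of two modes and an edge. For large $k$, the union bound proves the claim.

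Fix such modes, and let $F$ be the union of $F_T$ and their CNFs. It has at most $N+k^{15}N^{r+2}\leq N^{O(\log k)}$ clauses. By hypothesis, $F$ has a $\sigma$-OBDD of size at most $2^k$ for some ordering $\sigma$ of $X$. Let $A$ be a prefix of $\sigma$. By Lemma~\ref{lemma:probe}, there is no probe for $F$ at $A$.

Suppose that $T$ has a matching of size $\mu$ across $A$. The tests of the probe given by Lemma~\ref{lemma:matching} have at most $q+1<4k$ elements, so they satisfy the CNFs of all modes. This is then a probe for $F$, a contradiction. By Lemma~\ref{lemma:separator}, $|D(A)|\leq d$.

Suppose that there is a regular fan at $A$. By (i) it is served by a mode, with background $\Omega$, say. The tests of the resulting probe have at most $q+r<2k$ elements outside $\Omega$. By (ii), every clause of every other mode has at least $2k$ negative literals outside $\Omega$, so it is satisfied by all these tests. Again we obtain a probe for $F$, a contradiction.
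\end{proof}

\subsection{Small Fan Width}\label{sect:order}

It remains to pass from regular fans to arbitrary fans.

\begin{lemma}\label{lemma:regular}
Let $|D(A)|\leq d$. If there is a fan of size $K$ at $A$ with entries in $L(A)$ and exits contained in $R(A)$, then there is a regular fan at $A$.
\end{lemma}
\begin{proof}
All fans in this proof have entries in $L(A)$ and exits contained in $R(A)$. A set with more than $r$ elements has at least $2^r-1\geq K$ nonempty subsets of size at most $r$. Replacing large exits one at a time by unused subsets, we may assume that all exits have size at most $r$.

We first find a fan of $k^{18}$ rich triples. Each edge $e_i$ of the given fan meets both $L(A)$ and $R(A)$, so it is not short by Lemma~\ref{lemma:separator}. Thus $|e_i|>(r+2)s$. If $(a_i,e_i,Y_i)$ is not rich, then some vertex of $\{a_i\}\cup Y_i$ has at least $s$ children in $e_i$; choose one and call it the \emph{hub} of the triple. If at least $K/3$ triples are rich, we have the desired fan. Otherwise one of two cases applies.

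\smallskip\noindent\emph{Case 1: at least $K/3$ triples have their entry as hub.} For each of them, choose a child $z_i\in e_i$ of $a_i$. The $z_i$ are distinct, and they lie in $L(A)\cup D(A)$ by Lemma~\ref{lemma:separator}. Discard the at most $d$ triples with $z_i\in D(A)$. For $j\neq i$, the parent of $z_i$ is outside $\{a_j\}\cup Y_j$. As the $j$th triple is not rich, $e_j$ contains fewer than $s$ of the vertices $z_i$ with $i\neq j$. By (F3), at least $(K/3-d)/(2s+1)\geq k^{18}$ of the triples $(z_i,e_i,Y_i)$ form a fan. They are rich, as witnessed by the children of $a_i$.

\smallskip\noindent\emph{Case 2: at least $K/3$ triples have a hub $y_i\in Y_i$.} The pairs $(y_i,Y_i\setminus\{y_i\})$ are distinct, so one of the two coordinates takes at least $\sqrt{K/3}\geq d+k^{18}$ values. If it is the second, keep one triple for each nonempty value and use that value as its exit. If it is the first, keep one triple for each value and choose a child $z_i\in e_i$ of $y_i$. The $z_i$ are distinct, and all but at most $d$ lie in $R(A)$; keep those triples and use $\{z_i\}$ as the exit. Either way we obtain a fan of size at least $k^{18}$. Its triples are rich, as witnessed by the children of $y_i$.

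\smallskip Now properly color $T$ with two colors, and keep at least half of the rich triples so that all entries have the same color. An exit is determined by its intersections with the two color classes. For one of the classes, these intersections therefore take at least $k^9/\sqrt2$ values. Keep one triple for each nonempty value, and use that value as its exit. Shrinking an exit preserves richness. At least $(k^9/\sqrt2-1)/r\geq k^7$ of the new exits have the same size, and we keep exactly $k^7$ such triples. The entries are independent in $T$, so is the union of the exits, and no edge of $T$ joins $L(A)$ to $R(A)$. The fan is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\sigma=x_1\cdots x_n$ be the ordering from Lemma~\ref{lemma:formula}, let $A_j=\{x_1,\dots,x_j\}$, and let $B_j=X\setminus R(A_j)$. Then $\emptyset=B_0\subseteq\dots\subseteq B_n=X$. Every $u\in B_{j+1}\setminus B_j$ has $x_{j+1}\in V_u$, so $|B_{j+1}\setminus B_j|\leq\Delta$. Let $\tau$ be any ordering that has all the $B_j$ as prefixes.

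Let $P$ be a prefix of $\tau$, say $B_j\subseteq P\subseteq B_{j+1}$, and consider a fan at $P$. Its exits are contained in $R(A_j)$, and all but at most $d+\Delta$ of its entries lie in $L(A_j)$. The triples with entry in $L(A_j)$ form a fan at $A_j$. By Lemmas~\ref{lemma:formula} and~\ref{lemma:regular}, there are fewer than $K$ of them. Hence $\fw(H)\leq K+d+\Delta\leq k^{O(1)}$. Choosing $\gamma$ larger than all the absolute constants used completes the proof.
\end{proof}

\subsection{Classification}\label{sect:class}

\begin{theorem}\label{th:class}
For every hereditary class $\mathcal{H}$ of hypergraphs, the following are equivalent.
\begin{enumerate}
\item $\CNF(\mathcal{H})$ has quasipolynomial OBDD size.
\item On $\mathcal{H}$, the fan width $\fw(H)$ is polylogarithmic in $\|H\|$.
\item Each $H\in\mathcal{H}$ has an ordering $\sigma_H$ such that $\stw(F,\sigma_{\hyp(F)})$ is quasipolynomial on $\CNF(\mathcal{H})$.
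\item $\CNF(\mathcal{H})$ has quasipolynomial subterm width.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1), with exponent $a$. Let $H\in\mathcal{H}$ and $N=\|H\|$, and put $k=\lceil b(\log N)^{a+1}\rceil$ for a constant $b\geq\gamma$. A nonempty CNF over $H$ with at most $N^{\gamma\log k}$ clauses is in $\CNF(\mathcal{H})$ and has size at most $N^{1+\gamma\log k}$. The logarithm of its OBDD size is therefore $O((\log k\log N)^a)$. If $b$ is large enough, depending only on $\mathcal{H}$, this is at most $k$ for all $N\geq 2$. Theorem~\ref{th:lower} gives $\fw(H)\leq k^\gamma$, which proves (2).

Since $\|\hyp(F)\|\leq2\,\size(F)$, Lemma~\ref{lemma:upper} shows that (2) implies (3). Clearly (3) implies (4), and (4) implies (1) by Theorem~\ref{th:bs}.
\end{proof}

Let $\mathcal{G}$ be a class of incidence graphs closed under induced subgraphs and duplication of clause vertices. Whether the incidence graph of $F$ is in $\mathcal{G}$ then depends only on $\hyp(F)$, and the resulting class of hypergraphs is hereditary. So Theorem~\ref{th:class} applies to $\mathcal{G}$.

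\begin{example}[Bounded Clique-Width]\label{ex:cw}
For even $n$ and $i\in[n]$, take the edges $\{x_i,y_1,\dots,y_n\}$ and $\{y_i,x_1,\dots,x_n\}$. The incidence graph arises from two matchings by two complete joins, so it has clique-width at most $4$. This bound is preserved by induced subgraphs and by duplicating vertices. In any ordering, take the shortest prefix that contains $n/2$ of the $x_i$ or $n/2$ of the $y_i$, say the former. These $x_i$ are the entries of a fan whose exits are distinct singletons $\{y_j\}$, so the fan width is at least $n/2$. By Theorem~\ref{th:class}, CNFs of incidence clique-width at most $4$ do not have quasipolynomial OBDD size.
\end{example}

\section{Quasipolynomial Time Compilability}\label{sect:time}

In this section, we describe all sets $A$ with small $\om(A)$ by a short list of templates (Section~\ref{sect:templates}). We then use the list to approximate open width and to compile (Section~\ref{sect:orderings}). Throughout, $H=(X,E)$ is a hypergraph, $N=\|H\|$, and $k\geq1$ is an integer.

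\subsection{Templates}\label{sect:templates}

An \emph{incidence} is a pair $(x,e)$ with $x\in e\in E$. It is \emph{open} at $A$ if $x\in A$ and $e\not\subseteq A$. Incidences $(x,e)$ and $(x',e')$ \emph{touch} if $x\in e'$ or $x'\in e$. Thus every incidence touches itself, and an open matching is a set of open incidences no two of which touch.

\begin{definition}[Template]
A \emph{template} is a pair $(B,E_0)$ with $B\subseteq X$ and $E_0\subseteq E$. Its \emph{cells} are the blocks of the finest partition of $X\setminus B$ in which each nonempty set $e\setminus B$ with $e\in E\setminus E_0$ lies in a single block. A set $A\subseteq X$ \emph{fits} the template if $B\subseteq A$, no edge of $E_0$ is contained in $A$, and $A\setminus B$ is a union of cells.
\end{definition}

The proof of the next lemma is modelled on the clique versus independent set protocol of Yannakakis~\cite{Y91}.

\begin{lemma}\label{lemma:templates}
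In time $N^{O(k\log N)}$ one can compute a list of templates such that every $A\subseteq X$ with $\om(A)\leq k$ fits one of them.
\end{lemma}
\begin{proof}
We use a branching procedure that maintains a template $(B,E_0)$ and a set $I$ of incidences. Initially $B=E_0=\emptyset$, and $I$ contains all incidences. An incidence $(x,e)$ is removed from $I$ as soon as $x\in B$ or $e\in E_0$. When $I$ is empty, the template is output.

At the start of a round, let $m=|I|$. Call a vertex $v$ \emph{heavy} if $v\in e$ for at least $m/(4k)$ of the pairs $(x,e)\in I$. Call an edge $g$ \emph{heavy} if $x\in g$ for at least $m/(4k)$ of them. The procedure branches over all of the following moves.
\begin{enumerate}
\item[(a)] Choose a heavy vertex, and add all edges containing it to $E_0$.
\item[(b)] Choose a heavy edge, and add all its vertices to $B$.
\item[(c)] Add all heavy vertices to $B$ and all heavy edges to $E_0$. Then choose a set $J$ of at most $k$ incidences still in $I$, and remove from $I$ every incidence that touches no member of $J$.
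\end{enumerate}
Moves (a) and (b) remove at least $m/(4k)$ incidences. In move (c), a member of $J$ has neither a heavy vertex nor a heavy edge, so it touches fewer than $m/(2k)$ incidences of $I$; hence at most $m/2$ remain. A branch therefore has $O(k\log N)$ moves of types (a) and (b), with at most $N$ choices each, and $O(\log N)$ moves of type (c), with $N^{O(k)}$ choices each. This gives the time bound.

Let $\om(A)\leq k$. We follow a branch along which $B\subseteq A$, no edge of $E_0$ is contained in $A$, and $I$ contains every open incidence $(x,e)$ with $x\notin B$ and $e\notin E_0$. If some heavy vertex is outside $A$, use it in move (a). Otherwise, if some heavy edge is contained in $A$, use it in move (b). Otherwise, make move (c), and let $J$ be an inclusion maximal open matching among the remaining incidences. Then $|J|\leq k$, and every remaining open incidence touches a member of $J$. In each case the invariant is preserved.

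At the end $I=\emptyset$. So an edge outside $E_0$ that meets $A\setminus B$ is contained in $A$. It follows that $A\setminus B$ is a union of cells, and $A$ fits the template.
\end{proof}

\subsection{Orderings}\label{sect:orderings}

We choose among the cells by rounding a linear program. Branching followed by rounding is used in a similar way for the tree-independence number in~\cite{DFGKM}.

\begin{lemma}\label{lemma:split}
Given $U\subseteq X$ of size $u\geq2$, one can in time $N^{O(k\log N)}$ either conclude that $\ow(H)>k$, or find $A\subseteq X$ with $\om(A)\leq4k$ and $u/9\leq|A\cap U|\leq8u/9$.
\end{lemma}
\begin{proof}
Consider each template $(B,E_0)$ from Lemma~\ref{lemma:templates} in which every cell contains at most $2u/3$ vertices of $U$. Introduce a variable $z_Q\in[0,1]$ for each cell $Q$. For a vertex $x$, let $z_x=1$ if $x\in B$, and $z_x=z_Q$ if $x\in Q$. For $e\in E_0$, let $z_e=0$. For any other edge $e$, let $z_e=1$ if $e\subseteq B$, and otherwise let $z_e=z_Q$ for the cell $Q$ containing $e\setminus B$. Impose the constraints
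\[
\sum_{x\in U}z_x=\lfloor u/2\rfloor
\qquad\text{and}\qquad
\sum_{(x,e)\in J}(z_x-z_e)\leq k,
\]
the latter for every set $J$ of $4k+1$ incidences no two of which touch. This linear program has size $N^{O(k)}$.

Suppose that $\ow(H)\leq k$. Some prefix $A^*$ of an optimal ordering contains exactly $\lfloor u/2\rfloor$ vertices of $U$, and it fits a listed template. Each cell of that template contains at most $\lceil u/2\rceil\leq2u/3$ vertices of $U$. Set $z_Q=1$ for the cells in $A^*$ and $z_Q=0$ for the others. Then $z_x-z_e$ is $1$ for the incidences open at $A^*$ and $0$ for the others, so the program is feasible. Hence, if no program is feasible, we conclude that $\ow(H)>k$.

Otherwise, take a solution of any of the programs. Let $A$ consist of $B$ and the cells with $z_Q>3/4$. By the first constraint, $|A\cap U|\leq2u/3$. As long as $|A\cap U|<u/9$, add a cell with $1/4\leq z_Q\leq3/4$. We do not run out of cells: since $\sum_{x\in U}(1-z_x)\leq2u/3$, at most $8u/9$ vertices of $U$ have $z_x<1/4$. At the end, $u/9\leq|A\cap U|\leq u/9+2u/3$.

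Let $(x,e)$ be open at $A$. If $e\in E_0$, then $z_x\geq1/4$ and $z_e=0$. Otherwise $e\setminus B$ lies in a cell outside $A$, so $x\in B$, $z_x=1$, and $z_e\leq3/4$. In both cases $z_x-z_e\geq1/4$. An open matching of size $4k+1$ would thus violate a constraint, and $\om(A)\leq4k$.
\end{proof}

\begin{theorem}\label{th:approx}
There is an algorithm that, given a hypergraph $H$, computes an ordering of open width $O(k\log N)$ in time $N^{O(k\log N)}$, where $N=\|H\|$ and $k=\max\{1,\ow(H)\}$.
\end{theorem}
\begin{proof}
We split recursively, as in the approximation of pathwidth~\cite{BGHK}. To order a set $U$ with $|U|\geq2$, obtain $A$ from Lemma~\ref{lemma:split}, order $U\cap A$ and $U\setminus A$ recursively, and concatenate the results. Starting from $U=X$, the recursion has depth $O(\log N)$. We try the parameter values $1,2,\dots$ until no call fails, which happens at $k$ at the latest.

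An incidence that is open at $A\cap A'$ or at $A\cup A'$ is open at $A$ or at $A'$. Therefore
\begin{equation}\label{eq:subadd}
\max\{\om(A\cap A'),\ \om(A\cup A')\}\leq\om(A)+\om(A').
\end{equation}
We show by induction that if the recursion below $U$ has depth at most $h$, then each prefix of the ordering of $U$ equals $U\cap P$ for some $P\subseteq X$ with $\om(P)\leq4kh$. If $|U|=1$, take $P=\emptyset$ or $P=X$. Otherwise, the prefix is $U\cap(A\cap P')$ or $U\cap(A\cup P')$, where $P'$ is given by the induction hypothesis for $U\cap A$ or $U\setminus A$, respectively. Now apply (\ref{eq:subadd}). The case $U=X$ proves the theorem.
\end{proof}

To \emph{duplicate} a vertex $x$ of a hypergraph is to add a new vertex to exactly those edges that contain $x$.

\begin{corollary}\label{cor:time}
There is an algorithm that compiles CNFs into OBDDs and has the following property. If $\mathcal{H}$ is hereditary and closed under vertex duplication, and $\CNF(\mathcal{H})$ has quasipolynomial OBDD size, then the algorithm runs in quasipolynomial time on $\CNF(\mathcal{H})$.
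\end{corollary}
\begin{proof}
The algorithm applies Theorem~\ref{th:approx} to $\hyp(F)$, and then Theorem~\ref{th:bs}. By Lemma~\ref{lemma:upper}, it suffices to show that the open width is polylogarithmic on $\mathcal{H}$.

Let $H=(X,E)\in\mathcal{H}$ and $m=|E|$. Replace each vertex by $2m$ copies to obtain $H'\in\mathcal{H}$ with $\|H'\|\leq2\|H\|^2$. By Theorem~\ref{th:class}, it suffices to show $\ow(H)\leq\fw(H')$. Take an ordering $\sigma'$ of least fan width for $H'$, and order the vertices of $X$ by the positions of their $m$th copies in $\sigma'$. Let $A$ be a nonempty prefix, and let $A'$ be the prefix of $\sigma'$ that ends at the $m$th copy of the last vertex of $A$. Each vertex in $A$ has a copy in $A'$, and each vertex outside $A$ has at least $m$ copies outside $A'$.

An open matching at $A$ has at most $m$ pairs $(a_i,e_i)$. For each pair, take a copy of $a_i$ in $A'$ as the entry. As the exit, take a single copy outside $A'$, not used before, of a vertex in $e_i\setminus A$. This yields a fan of the same size at $A'$.
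\end{proof}

\section{Conclusion}\label{sect:concl}

We have shown that fan width marks the frontier of quasipolynomial OBDD size for all hereditary hypergraph classes. On the tractable side, merging identical subterms along an ordering that ignores polarities always suffices. Three questions are left open by our proofs.

The first concerns precision. Theorem~\ref{th:lower} loses a polynomial in the exponent, so it does not tell polynomial size from quasipolynomial size.

The second concerns multiplicity. Our hard formulas place many clauses on the same edge. They therefore give no classification of those classes of incidence graphs that are not closed under duplication of clause vertices.

The third concerns time. Corollary~\ref{cor:time} uses vertex duplication to replace fan width by open width, which satisfies (\ref{eq:subadd}). For fan width, intersecting two sets can multiply the number of available exits, and recursive splitting loses too much. We do not know whether quasipolynomial size implies quasipolynomial time for every hereditary class.

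\end{document}
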